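\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{On a Cram\'er--Rao Type Inequality for\\
Change-Point Models with Compound Poisson\\
Limiting Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a jump of size $\gamma$ is to be located in additive noise with Fisher
information $I$, the limiting likelihood ratio is the exponential of a compound
Poisson process. Dachian and Negri showed that the corresponding mean squared
error of the Bayesian estimators is equivalent to $16\,\zeta(3)/(I^2\gamma^4)$
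as $\gamma\to0$. We prove that this approximation is a lower bound, valid for
every jump size and every strictly positive noise density with finite Fisher
information. Its relative error is never smaller than an absolute constant times
$I\gamma^2$, and Gaussian noise attains this order as $\gamma\to0$. We also
obtain the sharp lower bound $4\ln2/(I\gamma^2)$ for the mean absolute error.
An example shows that the bound on the mean squared error becomes false if the
Fisher information is replaced by its Hellinger counterpart.
\end{abstract}

\section{Introduction}

In a regular model the inverse of the Fisher information has two roles. It is
the limiting variance of efficient estimators and, by the Cram\'er--Rao
inequality, it gives a bound before any limit is taken. In change-point models
with additive noise the Fisher information of the noise is known to play the
first role when the jump becomes small. We show that it also gives a bound, with
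the same constant, for jumps of any size.

\subsection*{The process \boldmath$Z_{\gamma,f}$}

Fix $\gamma>0$ and a strictly positive probability density $f$ on $\RR$. Let
$\Pi_\pm$ be Poisson processes of unit intensity and let $\varepsilon_k^\pm$
have density $f$, all these objects being independent. Following Dachian and
Negri~\cite{DN}, put
$$
Z_{\gamma,f}(\pm x)=\prod_{k=1}^{\Pi_\pm(x)}
\frac{f(\varepsilon_k^\pm\pm\gamma)}{f(\varepsilon_k^\pm)}\,,\qquad x\geq0.
$$
Denote by $\zeta_{\gamma,f}$ and $\mu_{\gamma,f}$ the mean and the median of the
random density proportional to $Z_{\gamma,f}$, and set
$$
B_{\gamma,f}=\eb\,\zeta_{\gamma,f}^2,\qquad A_{\gamma,f}=\eb\,|\mu_{\gamma,f}|.
$$

After a rescaling of time, $Z_{\gamma,f}$ is the limiting likelihood ratio of the
two-phase regression model with noise density $f$ and jump $\gamma$
(see~\cite{KQ}, and~\cite{DN} for other examples). The numbers $B_{\gamma,f}$ and
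$A_{\gamma,f}$ are the limiting risks of the Bayesian estimators for the quadratic
and the absolute loss. In the framework of Ibragimov and Khasminskii~\cite{IKh}
these estimators are asymptotically minimax, so a lower bound on these numbers
limits the accuracy of all estimators.

\subsection*{The Brownian approximation}

For a jump in Gaussian white noise the likelihood ratio is
$Z_0(x)=\exp\{W(x)-|x|/2\}$, where $W$ is a two-sided Brownian motion. The
quadratic risk of the Bayesian estimators in this model was expressed through an
integral by Golubev~\cite{Gol}, and Rubin and Song~\cite{RS} found its value
$16\,\zeta(3)$, where $\zeta$ is the Riemann function (see also~\cite{NK}).
Dachian~\cite{D} obtained $Z_0$ as a limit of Poisson type likelihood ratios. The
compound Poisson case is treated in~\cite{DN}, where it is proved in particular
that
\begin{equation}
\label{limit}
I^2\gamma^4B_{\gamma,f}\to16\,\zeta(3)\quad\text{as }\gamma\to0,
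\end{equation}
$I$ being the Fisher information of $f$. The resulting approximation of
$B_{\gamma,f}$ is proposed there for practical use, and is compared with
simulations for Gaussian noise.

For a fixed jump in a sequence of independent observations, Hu and
Rukhin~\cite{HR} found the optimal bound on the probability of missing the exact
location. Non-asymptotic minimax bounds of the correct order $\gamma^{-2}$ for the
localization error are given in~\cite{WYR,VFLR}. We know of no earlier bound on
$B_{\gamma,f}$ that holds at a fixed $\gamma$ with the constant of~\eqref{limit}.

\subsection*{The results of the present paper}

We prove that for every strictly positive $f$ with finite Fisher information and
every $\gamma>0$,
$$
B_{\gamma,f}\geq\frac{16\,\zeta(3)}{I^2\gamma^4}+\frac1{400\,I\gamma^2}
\qquad\text{and}\qquad A_{\gamma,f}>\frac{4\ln2}{I\gamma^2}\,.
$$
Thus the Brownian approximation always understates these risks, and there is no
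noise density for which the error in~\eqref{limit} is $o(\gamma^2)$. The constants
$16\,\zeta(3)$ and $4\ln2$ are optimal for each $f$. The Gaussian case shows that
the second term has the right order. We do not optimize its constant.

The difficulty comes from skewed densities. Let
$H=1-\int\sqrt{f(x)f(x+\gamma)}\,dx$. Since $8H\leq I\gamma^2$, with asymptotic
equality as $\gamma\to0$, it is natural to try the stronger inequality
$B_{\gamma,f}\geq16\,\zeta(3)/(8H)^2$. It turns out to be false: an asymmetric
likelihood ratio can make the jump easier to locate than in the Brownian model with
the same $H$. We bound this gain by a quantity $\nu$ which measures the size of the
jumps of $\ln Z_{\gamma,f}$. Then we prove a Hardy type inequality, valid because
the two densities are shifts of each other, which forces $I\gamma^2$ to exceed $8H$
by enough to cancel the gain.

The proof starts from integral representations of the risks. They are derived with
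the classical recursion for the moments of exponential functionals~\cite{CPY,BY},
and with the known identity between the Bayesian risk and the expected posterior
variance~\cite{Gol,NK}. The Hardy type inequality is a finite-difference relative of
$\int g'^4/g^2\leq9\int g''^2$ (see~\cite{LV} for inequalities of this kind), and it
rests on a similar integration by parts.

Section~\ref{MR} states the theorems and deduces them from five lemmas, which are
proved in Section~\ref{PL}.

\section{Lower bounds for \boldmath$B_{\gamma,f}$ and $A_{\gamma,f}$}
\label{MR}

\subsection*{Regularity assumptions}

Throughout, $f$ is strictly positive and $g=\sqrt f$ belongs to the Sobolev space
$W^{1,2}(\RR)$. We write $\|\cdot\|$ for the $L^2$ norm and put $I=4\|g'\|^2$. These
conditions follow from the assumptions of~\cite{DN}. No moments of $f$ are needed.

\subsection*{The inequality}

\begin{theorem}
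\label{T1}
For every $\gamma>0$ we have
$$
B_{\gamma,f}\geq\frac{16\,\zeta(3)}{I^2\gamma^4}+\frac1{400\,I\gamma^2}
\qquad\text{and}\qquad A_{\gamma,f}>\frac{4\ln2}{I\gamma^2}\,.
$$
\end{theorem}

For $0<\Re s<1$, put
$$
\varphi(s)=1-\int f(x+\gamma)^sf(x)^{1-s}\,dx,\qquad H=\varphi(1/2).
$$
Integrals without limits are over $\RR$. By H\"older's inequality,
$\Re\varphi(s)\geq\varphi(\Re s)>0$. We shall use the following functions of
$t\in\RR$:
$$
u(t)=\frac1{\varphi\bigl(\frac{1+it}2\bigr)}\,,\qquad P(t)=\frac{1+t^2}4\,,\qquad
c(t)=\cosh\frac{\pi t}2\,,\qquad p(t)=\frac{\pi}{4c(t)^2}\,.
$$
Here $|u|\leq1/H$, and $p$ is the probability density with characteristic function
$x/\sinh x$. For complex functions $u_1,u_2$ of at most polynomial growth, define
\begin{align*}
(\cK u_1)(t)&=\frac{c(t)}8\int\frac{t-t'}{\sinh\bigl(\pi(t-t')/2\bigr)}\,
\frac{u_1(t')}{c(t')}\,dt',\\
\cQ(u_1,u_2)&=\int u_1\,(Pu_2+\cK u_2)\,p\,dt,\qquad\cQ(u_1)=\cQ(u_1,u_1).
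\end{align*}
The form $\cQ$ is symmetric and bilinear (there is no complex conjugation).

\begin{lemma}
\label{Lrep}
We have $B_{\gamma,f}=\cQ(u)$ and $A_{\gamma,f}=\frac14\int u/c\;dt$.
\end{lemma}

\begin{lemma}
\label{Lform}
We have $\cQ(1/P)=4\,\zeta(3)$, $\cQ(1/P,1)=3/2$ and $\cQ(1)=1/2$. The function
$\kappa=1+\cK(1/P)$ satisfies $\frac76\leq\kappa(t)\leq\frac75+\frac25t^2$. If $a$
and $b$ are real functions of at most polynomial growth, with $a$ even and $b$ odd,
then
$$
\cQ\Bigl(\frac{1+a+ib}P\Bigr)\geq4\,\zeta(3)
-\int\Bigl(\frac76\,b^2-a^2-2\kappa a\Bigr)\frac pP\,dt.
$$
\end{lemma}

We apply this to the even function $a$ and the odd function $b$ defined by
\begin{equation}
\label{ab}
u=\frac{1+a+ib}{4HP}\,.
\end{equation}
The Brownian model corresponds to $a=b=0$. To control $a$ and $b$, put
$$
D(x)=g(x+\gamma)-g(x),\qquad S(x)=g(x+\gamma)+g(x),\qquad v=|D|/S\in[0,1].
$$
Since $\|D\|^2=2H$, the measure $D^2dx/(2H)$ is a probability. We denote the average
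with respect to it by $\langle\cdot\rangle$, and set
$$
h=\frac34\,v+\frac14\,v^7,\qquad\nu=\langle h\rangle\in\left]0,1\right].
$$

\begin{lemma}
\label{Lcon}
For every $t$, the numbers $a=a(t)$ and $w=a(t)^2+b(t)^2$ satisfy
\begin{equation}
\label{con}
w\leq t^2+(t^2-1)\,a,\qquad a\geq-\frac w4\,,\qquad
w\leq\nu^2t^2\Bigl(1+2a+\frac23\,w\Bigr).
\end{equation}
\end{lemma}

\begin{lemma}
\label{Lpoint}
For every $t$ we have
$$
\frac76\,b^2-a^2-2\kappa a\leq\nu^2t^2
\Bigl(\frac{28}{15}+\frac{t^2}2+\frac{2t^4}{15}\Bigr)
\qquad\text{and}\qquad
-a\leq\nu^2t^2\Bigl(\frac14+\frac{2t^2}{27}\Bigr).
$$
\end{lemma}

The last lemma is the only one in which the Fisher information appears.

\begin{lemma}
\label{LHardy}
We have
\begin{equation}
\label{hardy}
\frac{I\gamma^2}{8H}\,\sqrt{1-\frac38\,\nu^2}\geq1+\frac{I\gamma^2}{15360}
\end{equation}
and, for every $t$,
\begin{equation}
\label{re}
\frac1{\Re\varphi\bigl(\frac{1+it}2\bigr)}\geq\frac2{I\gamma^2P(t)}+\frac16\,.
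\end{equation}
\end{lemma}

Let us deduce Theorem~\ref{T1}. The second and fourth moments of $p$ are $1/3$ and
$7/15$, and $\int p/P\,dt=\pi^2/3$ by~\eqref{trigamma} below. Hence the integrals of
$t^2$, $t^4$ and $t^6$ against $p/P$ are $j$, $\frac43-j$ and $\frac8{15}+j$, where
$j=4-\pi^2/3$. It follows that
$$
\int t^2\Bigl(\frac{28}{15}+\frac{t^2}2+\frac{2t^4}{15}\Bigr)\frac pP\,dt
=\frac32\,j+\frac{166}{225}=1.80297\ldots<1.80308\ldots=\frac32\,\zeta(3).
$$
Lemmas~\ref{Lrep}, \ref{Lform} and~\ref{Lpoint}, followed by~\eqref{hardy}, now give
$$
B_{\gamma,f}\geq\frac{\zeta(3)}{4H^2}\Bigl(1-\frac38\,\nu^2\Bigr)
\geq\frac{16\,\zeta(3)}{I^2\gamma^4}\Bigl(1+\frac{I\gamma^2}{7680}\Bigr).
$$
As $16\,\zeta(3)>19.2=7680/400$, this proves the first assertion.

For the second one we use the standard integrals
$\int dt/c=\int t^2dt/c=2$ and $\int dt/\bigl((1+t^2)c\bigr)=2\ln2$. They show that
the probability density proportional to $1/(Pc)$ has second moment $1/\ln2-1$ and
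fourth moment $1$. Moreover,
$$
\frac14\Bigl(\frac1{\ln2}-1\Bigr)+\frac2{27}=0.1847\ldots<\frac3{16}\,.
$$
So Lemmas~\ref{Lrep} and~\ref{Lpoint} and inequality~\eqref{hardy} yield
$$
A_{\gamma,f}\geq\frac{\ln2}{2H}\Bigl(1-\frac3{16}\,\nu^2\Bigr)
\geq\frac{\ln2}{2H}\sqrt{1-\frac38\,\nu^2}>\frac{4\ln2}{I\gamma^2}\,,
$$
and Theorem~\ref{T1} is established.

\subsection*{Sharpness and a counterexample}

\begin{theorem}
\label{T2}
\emph{(i)} For every $f$ satisfying the regularity assumptions, \eqref{limit} holds
and $I\gamma^2A_{\gamma,f}\to4\ln2$ as $\gamma\to0$.

\emph{(ii)} If $f$ is also symmetric, then for every $\gamma>0$
$$
B_{\gamma,f}\geq\frac{16\,\zeta(3)}{I^2\gamma^4}+\frac1{I\gamma^2}+\frac1{72}\,.
$$
If $f$ is standard Gaussian, then
$B_{\gamma,f}=16\,\zeta(3)\,\gamma^{-4}+3\gamma^{-2}+O(1)$ as $\gamma\to0$.

\emph{(iii)} There exist $\gamma>0$ and a smooth strictly positive density $f$, with
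mean~$0$, variance~$1$ and finite Fisher information, such that
$$
B_{\gamma,f}<0.86\cdot\frac{16\,\zeta(3)}{(8H)^2}\,.
$$
In such an example $H$ can be made arbitrarily small.
\end{theorem}

To prove~(i), whose first part is the result of~\cite{DN}, let $s=(1+it)/2$. The
function $f^s=g^{1+it}$ belongs to $W^{1,2}$ and has norm $1$. Its derivative has
squared norm $IP$ and is orthogonal to $f^s$, because $\int f'=0$. By Plancherel's
theorem, $\gamma\mapsto1-\varphi(s)$ is therefore the characteristic function of a
centered law with variance $IP$. Hence $\gamma^2u\to2/(IP)$, while
$\gamma^2|u|\leq\gamma^2/H$ stays bounded. Dominated convergence in
Lemma~\ref{Lrep} gives both limits.

If $f$ is symmetric, the substitution $x\mapsto-x-\gamma$ shows that $u$ is real. The
kernel of $\cK$ is positive, so~\eqref{re} gives
$B_{\gamma,f}\geq\cQ\bigl(2/(I\gamma^2P)+1/6\bigr)$. By Lemma~\ref{Lform} this is the
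bound in~(ii). In the Gaussian case we have, uniformly in $t$,
$$
u=\frac1{1-e^{-\gamma^2P/2}}=\frac2{\gamma^2P}+\frac12+O(\gamma^2P),
$$
and the expansion follows from the same lemma.

For~(iii) we start from the exponential density $f_0$, for which
$\varphi(s)=1-e^{-\gamma s}$. As $\gamma\to0$ we have $H\to0$ and
$4Hu\to(1-it)/P$ boundedly. The form $\int u_1(\cK u_1)\,p\,dt$ is nonnegative on
real functions (see the proof of Lemma~\ref{Lform}), so
$$
16H^2\cQ(u)\to\cQ(1/P)-\cQ(t/P)\leq4\,\zeta(3)-j<0.853\cdot4\,\zeta(3).
$$
Fix a small $\gamma$, and let $f$ be the convolution of $f_0$ with a centered Gaussian
density. Then $f$ is smooth and strictly positive, and its Fisher information is
finite. When the Gaussian variance tends to $0$, we have $f\to f_0$ in $L^1$, so $H$,
$u$ and $\cQ(u)$ tend to their values for $f_0$. An affine change of variable, applied
to both $f$ and $\gamma$, then normalizes the mean and the variance without changing
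$Z_{\gamma,f}$. This proves Theorem~\ref{T2}.

The example also shows that the bound on $B_{\gamma,f}$ does not extend from shifts to
general one-parameter families. Indeed, join $g$ to $g(\cdot+\gamma)$ by an arc of a
great circle in $L^2$, run at constant speed over $[0,\gamma]$. This gives a regular
family with the same two end densities, and its Fisher information $I_*$ satisfies
$I_*\gamma^2=4\arccos^2(1-H)\sim8H$. So
$B_{\gamma,f}<16\,\zeta(3)/(I_*^2\gamma^4)$ in~(iii) when $H$ is small.

For the maximum likelihood estimators, the counterpart of~\eqref{limit} in~\cite{DN}
has the constant $26$. We do not know whether $26/(I^2\gamma^4)$ is always a lower
bound for their limiting mean squared errors.

\section{Proofs of the lemmas}
\label{PL}

We write $Z$ for $Z_{\gamma,f}$.

\subsection*{Proof of Lemma~\ref{Lrep}}

Put
$$
J_\pm=\int_0^\infty Z(\pm x)\,dx,\qquad
T_\pm=\frac1{J_\pm}\int_0^\infty xZ(\pm x)\,dx,\qquad J=J_++J_-.
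$$
For $x\geq0$ we have $\eb Z(x)^s=e^{-x\varphi(s)}$ and
$\eb Z(-x)^s=e^{-x\varphi(1-s)}$.

We first check integrability. The variable $J_+$ is a sum over the intervals between
jumps. By subadditivity,
$\eb J_+^\sigma\leq\sum_{k\geq0}(1-\varphi(\sigma))^k<\infty$ for $0<\sigma<1$. Since
$J_+$ exceeds the first jump time, $\eb J_+^\sigma<\infty$ for $-1<\sigma\leq0$ as
well. The same subadditivity shows that
$\eb\bigl(\int_0^\infty e^{\delta x}Z(x)\,dx\bigr)^{1/2}<\infty$ for small $\delta>0$.
By Jensen's inequality,
$e^{\delta T_+}\leq J_+^{-1}\int_0^\infty e^{\delta x}Z(x)\,dx$, so
$\eb e^{\delta T_+/4}<\infty$. The negative half-line is treated in the same way.
Consequently
$$
U_\pm(s)=\eb J_\pm^s\qquad\text{and}\qquad V_\pm(s)=\eb\,J_\pm^sT_\pm
$$
are analytic for $|\Re s|<1$ and bounded on closed substrips.

Next we express the risks through $J_\pm$ and $T_\pm$. Let $Z^x=Z(x+\cdot)/Z(x)$. If
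the underlying probability is multiplied by $Z(x)$, the variables $\varepsilon_k^\pm$
attached to the jumps between $0$ and $x$ get the density $f(\cdot\pm\gamma)$, and
nothing else changes. Under the new measure $Z^x$ has the original law of $Z$, apart
from its values at the jump times. As $Z(x)Z^x(-x)=1$, every nonnegative functional
$G$ which ignores those values satisfies $\eb G(Z^x)=\eb\,G(Z)Z(-x)$. Thus
\begin{equation}
\label{shift}
\eb\int G(Z^x)\,dx=\eb\,JG(Z).
\end{equation}
Let $\theta$ have the density $Z/J$ given $Z$. Apply~\eqref{shift} to
$G=\zeta_{\gamma,f}^2/J$ and to $G=|\mu_{\gamma,f}|/J$. This gives
$B_{\gamma,f}=\eb\operatorname{Var}(\theta\mid Z)$ and
$A_{\gamma,f}=\eb|\theta-\mu_{\gamma,f}|$. The conditional variance of $\theta$ and its
conditional mean deviation from the median are themselves of the form
$\int G(Z^x)\,dx$, respectively with
$$
G=\operatorname{Cov}\bigl(\mathbf 1_{\{\theta>0\}},\theta\bigm|Z\bigr)
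=\frac{J_+J_-(T_++T_-)}{J^2}\qquad\text{and}\qquad G=\frac{\min(J_+,J_-)}J\,.
$$
We use~\eqref{shift} again, together with the Fourier integrals
$$
\frac{J_+J_-}J=\frac14\int\frac{J_+^sJ_-^{1-s}}{c}\,dt,\qquad
\min(J_+,J_-)=\frac1{4\pi}\int\frac{J_+^sJ_-^{1-s}}P\,dt.
$$
Here and below $s=(1+it)/2$ in integrals over $t$, so that $P=s(1-s)$. By independence,
\begin{equation}
\label{BA}
\begin{aligned}
B_{\gamma,f}&=\frac14\int\frac{V_+(s)U_-(1-s)+U_+(s)V_-(1-s)}{c}\,dt,\\
A_{\gamma,f}&=\frac1{4\pi}\int\frac{U_+(s)U_-(1-s)}P\,dt.
\end{aligned}
\end{equation}

Now let $0<\Re s<1$, and put $Y(x)=\int_x^\infty Z(y)\,dy$ and
$Y_1(x)=\int_x^\infty Y(y)\,dy$. The pair $(Y(x),Y_1(x))/Z(x)$ is independent of $Z(x)$
and has the law of $(J_+,J_+T_+)$. Integrate the identities
$$
-(Y^s)'=sZY^{s-1},\qquad-(Y^{s-1}Y_1)'=(s-1)ZY^{s-2}Y_1+Y^s
$$
over $[0,1]$ and take expectations. We obtain
\begin{equation}
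\label{rec}
\varphi(s)U_+(s)=sU_+(s-1),\qquad\varphi(s)V_+(s)=(s-1)V_+(s-1)+U_+(s).
\end{equation}
The same relations hold for $U_-$ and $V_-$ with $\varphi(1-s)$ in place of
$\varphi(s)$.

By~\eqref{rec}, the function $U_+(s)U_-(-s)\sin(\pi s)/(\pi s)$ takes equal values at
$s$ and $s-1$. It therefore extends to an entire function of period $1$. This function
is $O(e^{\pi|\Im s|})$, so it is constant, and equal to $1$. In particular, $U_\pm$ have
no zeros, and for $s=(1+it)/2$
\begin{equation}
\label{prod}
U_+(s)U_-(1-s)=\pi Pu/c.
\end{equation}
This proves the formula for $A_{\gamma,f}$.

The functions $R_\pm(s)=sV_\pm(s)/U_\pm(s)$ are analytic for $|\Re s|<1$ and are
$O(e^{\pi|\Im s|})$ for $|\Re s|\leq1/2$. By~\eqref{rec},
\begin{equation}
\label{diff}
R_\pm(0)=0,\quad R_+(s)-R_+(s-1)=\frac s{\varphi(s)}\,,\quad
R_-(s)-R_-(s-1)=\frac s{\varphi(1-s)}\,.
\end{equation}
For $|\Re s|<1/2$, integrate $R_+(s')$ against the kernel
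$\pi\sin(\pi s)/\bigl(\sin(\pi s')\sin\pi(s'-s)\bigr)$ along the boundary of the strip
$|\Re s'|\leq1/2$. The kernel has period $1$ in $s'$ and decays as $e^{-2\pi|\Im s'|}$.
Its pole at $0$ is cancelled by $R_+(0)=0$. Hence
$$
R_+(s)=\frac1{2i}\int_{\Re s'=1/2}\frac{s'}{\varphi(s')}\,
\frac{\sin(\pi s)\,ds'}{\sin(\pi s')\sin\pi(s'-s)}\,,
$$
and similarly for $R_-$. The Sokhotski--Plemelj formula gives, for $s=(1+it)/2$ and
$s'=(1+it')/2$,
\begin{align*}
R_+(s)&=\frac{s\,u(t)}2+\frac{c(t)}{4i}\;\mathrm{p.v.}\!\!\int
\frac{s'\,u(t')\,dt'}{c(t')\sinh\bigl(\pi(t'-t)/2\bigr)}\,,\\
R_-(1-s)&=\frac{(1-s)\,u(t)}2-\frac{c(t)}{4i}\;\mathrm{p.v.}\!\!\int
\frac{(1-s')\,u(t')\,dt'}{c(t')\sinh\bigl(\pi(t'-t)/2\bigr)}\,.
\end{align*}
Since $(1-s)s'-s(1-s')=i(t'-t)/2$, we conclude that
\begin{equation}
\label{RK}
(1-s)R_+(s)+sR_-(1-s)=Pu+\cK u.
\end{equation}
Substituting~\eqref{prod} and~\eqref{RK} in~\eqref{BA}, we get $B_{\gamma,f}=\cQ(u)$.

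\subsection*{Proof of Lemma~\ref{Lform}}

The derivation of~\eqref{RK} used only~\eqref{diff} and the analyticity and growth of
$R_\pm$. We may thus apply it with $1/\varphi(s)$ replaced by $1$, by $2s-1$ and by
$1/(s(1-s))$. The corresponding solutions of~\eqref{diff} are
$$
R_\pm=\frac{s(s+1)}2\,,\qquad R_\pm=\pm\frac{s(s+1)(4s-1)}6\,,\qquad
R_\pm=\sum_{k\geq1}\Bigl(\frac1{k-s}-\frac1k\Bigr).
$$
They give, in this order,
$$
\cK1=\frac P2\,,\qquad\cK t=\frac{Pt}6\,,\qquad
\kappa=\sum_{k\geq1}\frac{2P}k\,\Re\frac1{k-s}
=1+\sum_{k\geq2}\frac{(2k-1)P}{k(k^2-k+P)}\,.
$$
The first identity yields $\cQ(1/P,1)=3/2$ and $\cQ(1)=1/2$. From the characteristic
function of $p$ we find, for integers $k\geq1$,
\begin{equation}
\label{trigamma}
\int\frac{p\,dt}{k-s}=\int_0^\infty\frac{xe^{-kx}}{1-e^{-x}}\,dx
=\sum_{l\geq k}\frac1{l^2}\,.
\end{equation}
Since $1/P=2\Re\frac1{1-s}$, the case $k=1$ gives $\int p/P\,dt=\pi^2/3$. By Euler's
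identity,
$$
\cQ(1/P)=\int\kappa\,\frac pP\,dt=2\sum_{l\geq k\geq1}\frac1{kl^2}=4\,\zeta(3).
$$
The series for $\kappa$ shows that $\kappa$ increases with $P$, that $(\kappa-1)/P$
decreases, and that $\kappa(0)=2\ln2$. Therefore
$2\ln2\leq\kappa\leq1+(2\ln2-1)(1+t^2)$, which implies the stated bounds.

The function $x/\sinh x$ is positive definite, so $\int u_1(\cK u_1)\,p\,dt\geq0$ for
real~$u_1$. Hence
\begin{equation}
\label{even}
\cQ\Bigl(\frac{1+a}P\Bigr)\geq4\,\zeta(3)+\int(2\kappa a+a^2)\,\frac pP\,dt.
\end{equation}
For odd $u_1$, write $\int u_1(\cK u_1)\,p\,dt$ as a double integral over $t,t'>0$. Its
kernel is nonnegative, because $x/\sinh x$ decreases in $|x|$. Using
$2u_1(t)u_1(t')\leq u_1(t)^2\,t'/t+u_1(t')^2\,t/t'$, we obtain
$$
\int u_1(\cK u_1)\,p\,dt\leq\int u_1^2\,\frac{\cK t}t\,p\,dt
=\frac16\int Pu_1^2\,p\,dt.
$$
So $\cQ(b/P)\leq\frac76\int b^2p/P\,dt$. By parity,
$\cQ\bigl((1+a+ib)/P\bigr)=\cQ\bigl((1+a)/P\bigr)-\cQ(b/P)$, and the last assertion
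follows from~\eqref{even}.

\subsection*{Proof of Lemma~\ref{Lcon}}

Put $\rho=1/(1+a+ib)$, so that $\varphi(s)=H(1+t^2)\rho(t)$ by~\eqref{ab}. Since
$|\rho|^{-2}=1+2a+w$, we have
$$
\Re\rho=\frac{1+a}{1+2a+w}\,,\qquad|1-\rho|^2=\frac w{1+2a+w}\,.
$$
With $\Phi(x)=x/\sqrt{1+x^2/3}$, the three inequalities~\eqref{con} are thus equivalent
to
\begin{equation}
\label{con2}
\Re\rho\geq\frac1{1+t^2}\,,\qquad\Bigl|\rho-\frac13\Bigr|\leq\frac23\,,\qquad
|1-\rho|\leq\Phi(\nu|t|).
\end{equation}
The first one says that $\Re\varphi(s)\geq H$.

To prove the other two, let $z(x)=\ln\bigl(g(x+\gamma)/g(x)\bigr)$. Writing
$1=\int\bigl(sf(x+\gamma)+(1-s)f(x)\bigr)dx$ in the definition of $\varphi$, we get
$$
\rho(t)=\biggl\langle\frac{\cosh z+it\sinh z-e^{itz}}{(1+t^2)(\cosh z-1)}\biggr\rangle
=\biggl\langle\int_0^ze^{ity}\,\frac{\sinh(z-y)}{\cosh z-1}\,dy\biggr\rangle.
$$
So $\rho$ is the characteristic function of a random variable $\Lambda$. Given $z$, the
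variable $\Lambda$ has a fixed sign, and $|\Lambda|$ has a convex nonincreasing density
on $\RR_+$. The law of $\Lambda$ is therefore a mixture of the triangular densities
$2(l-y)_+/l^2$ on $\RR_+$ and of their mirror images.

Since $v=\tanh(|z|/2)$, the conditional mean of $|\Lambda|$ is
$$
\frac{\sinh|z|-|z|}{\cosh z-1}=v-v(1-v^2)\sum_{k\geq0}\frac{v^{2k}}{2k+3}\,.
$$
On the other hand, $h=v-v(1-v^2)(1+v^2+v^4)/4$. For $y=v^2\in[0,1]$ we have
$$
\frac13+\frac y5+\frac{y^2}7+\frac{y^3}9-\frac{1+y+y^2}4
\geq\frac1{30}-\frac{y^2(1-y)}9>0.
$$
Hence the conditional mean is at most $h$, and $\eb|\Lambda|\leq\nu$.

A disc is convex, and $\Phi$ is concave and increasing on $\RR_+$. So it is enough to
check the last two inequalities of~\eqref{con2} for a single triangular law, with $\nu$
replaced by its mean $l/3$. Put $r=tl/2$. The characteristic function of this law is
$$
\rho_*=e^{ir}(j_0-ij_1),\qquad j_0=\frac{\sin r}r\,,\qquad
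j_1=\frac{\sin r-r\cos r}{r^2}\,,
$$
and $\Re\rho_*=j_0^2$. Bessel's inequality for $e^{iry}$ and the orthogonal functions
$1,y$ on $[-1,1]$ reads $j_0^2+3j_1^2\leq1$. This is exactly $|\rho_*-1/3|\leq2/3$, and
it implies $|1-\rho_*|^2=1-j_0^2+j_1^2\leq4/3$.

It remains to show that $|1-\rho_*|^2\leq\Phi(2|r|/3)^2=12r^2/(27+4r^2)$. For $r^2\geq6$
the right-hand side exceeds $4/3$. For $r^2\leq6$ we use the alternating series
$$
1-j_0^2+j_1^2=\sum_{k\geq1}\frac{(-1)^{k+1}2^{2k+1}r^{2k}}{(2k+1)!\,(k+2)}
\leq r^2\Bigl(\frac49-\frac{r^2}{15}+\frac{8r^4}{1575}\Bigr).
$$
The product of the last bracket and $27+4r^2$ equals
$12-r^2/45-r^4(204-32r^2)/1575$, which is at most $12$. The lemma is proved.

\subsection*{Proof of Lemma~\ref{Lpoint}}

We may assume $w>0$. Put
$$
L=\frac76\,b^2-a^2-2\kappa a=\frac76\,w-2\kappa a-\frac{13}6\,a^2,\qquad
L_*=\frac Lw\Bigl(1+2a+\frac23\,w\Bigr).
$$
If $L>0$, then $L\leq\nu^2t^2L_*$ by the third inequality of~\eqref{con}. So for the
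first assertion it suffices to show that
\begin{equation}
\label{goal}
L_*\leq\frac{28}{15}+\frac{t^2}2+\frac{2t^4}{15}\,.
\end{equation}

Suppose first that $a\geq0$, in which case the second assertion is trivial. From
$L/w\leq7/6$, $\kappa\geq7/6$ and the first inequality of~\eqref{con} we obtain
$$
L_*\leq\frac76(1+2a)+\frac23L\leq\frac76+\frac79t^2+\frac79t^2a-\frac{13}9a^2
\leq\frac76+\frac79t^2+\frac{49}{468}t^4.
$$
This implies~\eqref{goal}, because
$\frac7{10}-\frac5{18}y+\frac{67}{2340}y^2$ has negative discriminant.

Now let $a=-\tau w$ with $\tau>0$. The first two inequalities of~\eqref{con} become
\begin{equation}
\label{tau}
w\,(1-\tau+\tau t^2)\leq t^2,\qquad\tau\leq1/4.
\end{equation}
In particular $w\leq\frac43t^2$. As $\tau(\frac23-2\tau)\leq\frac1{18}$, the third
inequality gives
$$
-a\leq\nu^2t^2\,\tau\Bigl(1+\bigl(\tfrac23-2\tau\bigr)w\Bigr)
\leq\nu^2t^2\Bigl(\frac14+\frac{2t^2}{27}\Bigr),
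$$
which is the second assertion.

Put $m=\frac76+\frac{14}5\tau+\frac45\tau t^2$, so that $\frac76+2\kappa\tau\leq m$ by
Lemma~\ref{Lform}. Then
$$
L_*\leq\Bigl(m-\frac{13}6\tau^2w\Bigr)\Bigl(1+\bigl(\tfrac23-2\tau\bigr)w\Bigr)
\leq m+w\,(\beta_1+\beta_2\tau t^2),
$$
where $\beta_1=\frac79-\frac7{15}\tau-\frac{233}{30}\tau^2$ and
$\beta_2=\frac8{15}-\frac85\tau$. Let
$$
\delta=\min\Bigl(1-4\tau,\frac13\Bigr),\qquad\beta=\frac12+\delta-\frac45\tau>0.
$$
We have $\beta_2\leq\beta$, since $\delta+\frac45\tau\geq\frac1{30}$. We also have
$\beta_1\leq(1-\tau)\beta$. Indeed, according as $\delta=1/3$ or $\delta=1-4\tau$, the
difference $(1-\tau)\beta-\beta_1$ is at least
$$
\frac1{18}-\frac76\tau+8\tau^2\qquad\text{or}\qquad
\frac{13}{18}-\frac{35}6\tau+12\tau^2,
$$
and both polynomials have negative discriminant. Now~\eqref{tau} yields
$$
L_*\leq m+\beta t^2=\frac{28}{15}+\frac{t^2}2+\delta t^2-\frac7{10}(1-4\tau).
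$$
Finally, $\delta t^2\leq\frac2{15}t^4+\frac{15}8\delta^2\leq\frac2{15}t^4+\frac58(1-4\tau)$,
and~\eqref{goal} follows.

\subsection*{Proof of Lemma~\ref{LHardy}}

A rescaling of $f$ and $\gamma$ preserves $I\gamma^2$, $\varphi$ and $\nu$, so we take
$\gamma=1$. Put
$$
\eta=\frac I{8H}-1=\frac{\|g'\|^2-\|D\|^2}{\|D\|^2}\,.
$$

We begin with the inequality
\begin{equation}
\label{trig}
y^2-\sin^2y\geq\frac13\,y^2\sin^2y+\frac35\,(y\cos y-\sin y)^2,\qquad y\in\RR.
\end{equation}
With $x=2y$, thirty times the difference of its two sides equals
$$
4x^2-24-(x^2-24)\cos x+9x\sin x
=\sum_{k\geq4}(-1)^k\,\frac{4(k-2)(k-3)}{(2k)!}\,x^{2k}.
$$
For $x^2\leq30$ the terms of the series decrease in absolute value, so its sum is
nonnegative. For $x^2\geq24$ the left-hand side is at least $3x^2-9|x|>0$. This
proves~\eqref{trig}.

In particular, $\sin^2y\leq y^2/(1+y^2/3)$, and the right-hand side is concave in $y^2$.
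By Plancherel's theorem and Jensen's inequality, every $\psi\in W^{1,2}$ with
$\|\psi\|=1$ satisfies
$$
\|\psi(\cdot+1)-\psi\|^2\leq\frac{\|\psi'\|^2}{1+\|\psi'\|^2/12}\,.
$$
For $\psi=g^{1+it}$ the left-hand side is $2\Re\varphi(s)$, and $\|\psi'\|^2=IP$. This
proves~\eqref{re}, and the case $t=0$ gives
\begin{equation}
\label{eta}
\eta\geq I/48.
\end{equation}

Let $E=S'-2D$. At the frequency $2y$, the Fourier multipliers taking $g$ to $g'$, $D$,
$D'$ and $E$ have the moduli $2|y|$, $2|\sin y|$, $4|y\sin y|$ and $4|y\cos y-\sin y|$.
So~\eqref{trig} implies
\begin{equation}
\label{four}
\eta\,\|D\|^2\geq\frac1{12}\,\|D'\|^2+\frac3{20}\,\|E\|^2.
\end{equation}

We now integrate by parts. Let $\Theta(v)=v/4+v^7/36-\nu/2$ and
$F=D\,|D|\,\Theta(v)$, with $F=0$ where $S=0$. As a function of $(g(x),g(x+1))$, this
expression is homogeneous of degree $2$ and of class $C^1$ on the closed quadrant.
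Hence $F$ is locally absolutely continuous in $x$ and vanishes at infinity. Its
derivative is
$$
F'=|D|\,D'\,(2\Theta+v\Theta')-DS'\,v^2\Theta'=|D|\,D'\,(h-\nu)-D\,(2D+E)\,q,
$$
where $q=\frac14v^2+\frac7{36}v^8$. Since $\int F'=0$, for every $\lambda>0$ we get
\begin{align*}
2\lambda\int D^2q&=\lambda\int|D|\,D'\,(h-\nu)-\lambda\int DEq\\
&\leq\frac1{12}\|D'\|^2+3\lambda^2\int D^2(h-\nu)^2
+\frac3{20}\|E\|^2+\frac53\lambda^2\int D^2q^2.
\end{align*}
Together with~\eqref{four}, this is the Hardy type inequality we need:
$$
\eta\geq\Bigl\langle2\lambda q-\frac53\lambda^2q^2-3\lambda^2(h-\nu)^2\Bigr\rangle.
$$

Note that $\frac49h^2=\frac14v^2+\frac16v^8+\frac1{36}v^{14}\leq q\leq\frac49$. So for
$\lambda\leq1$,
$$
2\lambda q-\frac53\lambda^2q^2\geq\Bigl(2\lambda-\frac{20}{27}\lambda^2\Bigr)q
\geq\Bigl(\frac89\lambda-\frac13\lambda^2\Bigr)h^2,
$$
and therefore
$$
\eta\geq3\lambda^2\nu^2-\lambda\Bigl(\frac{10}3\lambda-\frac89\Bigr)\langle h^2\rangle.
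$$
We choose $\lambda=4/15$ and then $\lambda=9/25$, using $\langle h^2\rangle\leq\nu$ in
the second case. This gives
\begin{equation}
\label{two}
\frac\eta{\nu^2}\geq\frac{16}{75}\qquad\text{and}\qquad
\frac\eta{\nu^2}\geq0.3888-\frac{0.112}\nu\,.
\end{equation}

Finally, let $\eta_*=(1-\frac38\nu^2)^{-1/2}-1$. The power series of $\eta_*/\nu^2$ has
nonnegative coefficients, so this function is increasing and convex on $[0,1]$. It is
smaller than $0.2123$ at $\nu=0.64$, where $\eta_*=2/23$, and smaller than $0.265$ at
$\nu=1$. We claim that $\eta\geq1.004\,\eta_*$. For $\nu\leq0.64$ this follows from the
first bound in~\eqref{two}. For $\nu\geq0.64$ it follows from the second one, which is
concave in $\nu$ and takes the values $0.2138$ and $0.2768$ at $0.64$ and $1$. Thus
$\eta-\eta_*\geq\eta/251$, and by~\eqref{eta}
$$
\frac I{8H}\sqrt{1-\frac38\,\nu^2}=1+\frac{\eta-\eta_*}{1+\eta_*}
\geq1+\frac\eta{251\cdot1.265}\geq1+\frac\eta{320}\geq1+\frac I{15360}\,.
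$$
This is~\eqref{hardy}, and the proof is complete.

\end{document}
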